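# A Coding Theorem for Encoded Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In encoded distributed optimization, the data of a constrained least-squares problem are linearly encoded, spread over unreliable nodes, and never decoded. We ask whether a node in such a system has a capacity, that is, a number depending only on its own reliability and on the tolerated relative error, which measures how much data it adds to any cluster. We show that it does. The capacity has a single-letter formula and is additive over heterogeneous nodes. Above the sum of the capacities, every encoding matrix, tight or not, meets the error target with exponentially small probability. As a consequence, we obtain in closed form the smallest worst-case relative error that a large system can achieve with a given redundancy and fraction of failed nodes. We also show that tight frames are optimal for identical nodes but not in general, and that the error bound conjectured for Paley frames fails when the rows are stored in their natural order.**

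## I. Introduction

Karakus, Sun and Diggavi [1] proposed to protect a distributed least-squares problem against node failures by multiplying its data by a tall matrix $S$. The nodes run an ordinary solver on the encoded data, and missing nodes are ignored. The price is a relative error in the objective, and [1] poses the problem of choosing $S$ to minimize it. An analogy with channel coding leads there to equiangular tight frames (ETFs). We ask whether the analogy can be made into a theorem. Does each node have a capacity, and do capacities add?

The work in [1], [2], [3] gives guarantees for particular families of encoders, but does not identify the best one. In frame theory, [4] constructs frames that stay well conditioned under worst-case erasures, and proves an impossibility bound that does not match the constructions. For random erasures of single vectors from a unit-norm frame, [5] shows that the spectral moments of orders two to four are at least those of the MANOVA law. Broader optimality is conjectured in [6], and the block case is raised in [7]. For tight frames, interlacing polynomials relate an extreme eigenvalue of some subframe to a root of a Jacobi polynomial [8].

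A converse for our problem needs more than these results provide. It must control both ends of the spectrum at once, when whole blocks of rows are affected together. It must also cover arbitrary matrices, since an encoder might distort $S^\top S$ in advance to compensate for the failures it expects.

Our contributions are the following. First, we prove a coding theorem with a strong converse for nodes whose contributions carry independent random weights, of which failures are a special case. Second, we use it to solve the design problem of [1] asymptotically. Third, we examine the two structural choices made in [1]: we show that tightness is free for identical nodes but can be costly otherwise, and we disprove [1, Conjecture 1] for the natural row order.

The main new argument is the converse. Its resolvent step is in the spirit of the barrier method [9], and evaluating one multilinear polynomial on several ensembles is a device familiar from [10]. Achievability rests on the spectral edges of random compressions, which are in substance known [11], [12]. We derive the form we need from Gordon's theorem [13].

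Section II describes the model, Section III states the coding theorem, Section IV treats node failures, and Section V evaluates the formulas. Proofs are in the appendices.

## II. Model and Preliminaries

Let $C\subseteq\mathbb R^d$ be convex with at least two points, and let $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$, $n\ge2$. The goal is a minimizer $\theta^*$ of $\|X\theta-y\|^2$ over $C$. Node $i\in[m]$ stores $S_i[X\ \ y]$, where $S_i\in\mathbb R^{\ell\times n}$. Stacking the $S_i$ gives the encoder $S$, with $N=m\ell$ rows and redundancy $\beta=N/n$. The system returns
$$\hat\theta\in\arg\min_{\theta\in C}\ \sum_{i=1}^m w_i\|S_i(X\theta-y)\|^2,\tag{1}$$
where the weights $w_i\in[0,1]$ are outside the designer's control.

In [1], $w_i=0$ for a failed node and $w_i=1$ otherwise. Fractional weights model nodes that take part in different fractions of the updates (cf. [14]). As in [1], the server neither decodes nor corrects the weights.

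Problem (1) depends on $S$ and $w$ only through
$$Q=\sum_{i=1}^m w_iS_i^\top S_i .$$
Let $\Gamma(Q)$ be the least $\eta\ge1$ such that $\|X\hat\theta-y\|^2\le\eta\|X\theta^*-y\|^2$ for all data and all minimizers, with $\Gamma(Q)=\infty$ if there is none. The worst-case relative error $\gamma(S,e)$ of [1] is the maximum of $\Gamma(Q)$ over all patterns of $e$ failures.

Write $\operatorname{cond}Q=\lambda_{\max}(Q)/\lambda_{\min}(Q)$, taken to be $\infty$ for singular $Q$, and put
$$\gamma_K=\frac{(K+1)^2}{4K}.$$
The following is a consequence of the Kantorovich inequality [15].

*Proposition 1:* For every $C$, we have $\Gamma(Q)=\gamma_{\operatorname{cond}Q}$.

If the surviving rows have condition number $\kappa$, the error is therefore exactly $\frac14(\kappa+\kappa^{-1})^2$. This corrects the lower bound $\frac14(1+\kappa)^2$ of [1, Theorem 4], whose proof uses $\|U^\top v\|=\|v\|$ for a non-square $U$. It also shows that an encoder is exact in the absence of failures if and only if $S^\top S$ is a positive multiple of $I$. We call such encoders *tight*.

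## III. The Capacity of a Node

Let $\mu$ be a law on $[0,1]$ with positive mean, and let $w\sim\mu$. For $r\in[0,1]$, let $\mathcal F_r$ be the set of $f\in L^2(\mu)$ with $\mathbb Ef^2=1$ and $\operatorname{Var}f\le r$. Define
$$U(r)=\sup_{f\in\mathcal F_r}\mathbb E[wf^2],\qquad L(r)=\inf_{f\in\mathcal F_r}\mathbb E[wf^2].$$
These are the extreme means of the laws $f^2\mu$ in a Hellinger ball around $\mu$. For $K>1$, the *capacity* of $\mu$ at relative error $\gamma_K$ is
$$\operatorname{cap}_K(\mu)=\sup\{r\in[0,1]:U(r)\le KL(r)\}.\tag{2}$$

Fix a finite set $\mathcal M$ of such laws. Let the weights be independent, with $w_i\sim\mu_i\in\mathcal M$, and set
$$R_K=\frac1m\sum_{i=1}^m\operatorname{cap}_K(\mu_i).$$
The encoder may depend on the laws $\mu_i$, but not on the weights.

*Theorem 1:* For every $K>1$ and $\epsilon>0$ there are $c>0$ and $m_0$, depending only on $(\mathcal M,K,\epsilon)$, such that the following hold for all $m\ge m_0$ and $\ell\ge1$.

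(a) If $n\le(R_K-\epsilon)N$, some $S$ satisfies
$$\mathbb P(\Gamma(Q)\le\gamma_K)\ge1-\exp(-cm).$$
If all $\mu_i$ are equal, $S$ can be chosen tight.

(b) If $n\ge(R_K+\epsilon)N$, every $S$ satisfies
$$\mathbb P(\Gamma(Q)\le\gamma_K)\le\exp(-cm).$$

Thus node $i$ is worth $\ell\operatorname{cap}_K(\mu_i)$ rows of data, whatever the other nodes are. The code in (a) gives each class of identical nodes its own part of the data, so coding across classes brings no first-order gain.

For small errors, the capacity is governed by a signal-to-noise ratio. Writing $f=\sqrt{1-s}+\sqrt s\,\zeta$ with $\zeta$ of mean $0$ and variance $1$ gives $U(r),L(r)=\mathbb Ew\pm2\sqrt{r\operatorname{Var}w}+O(r)$. Hence, for non-constant $w$,
$$\operatorname{cap}_K(\mu)\sim\frac{\gamma_K-1}{4}\cdot\frac{(\mathbb Ew)^2}{\operatorname{Var}w}\qquad\text{as }K\to1.$$

Part (b) follows from a spectral statement, analogous to Serre's form of the Alon–Boppana theorem [16]. It assumes nothing about the matrices $S_i$ except their size.

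*Theorem 2:* There is $\delta=\delta(\mathcal M,K,\epsilon)>0$ with the following property. If $(R_K+\epsilon)N\le n\le N$, then for every $S$ and every $t>0$, the expected number of eigenvalues of $Q$ outside $[t,Kt]$ is at least $\delta N$.

To prove this, one needs test vectors on which $Q$ is large and others on which it is small. If the two families are found separately, they may occupy different parts of the spectrum of $S^\top S$, and cannot be compared. We obtain both from a single matrix polynomial, evaluated on two ensembles with the same first two moments. The two families then have identical covariance. The polynomial itself is built in a third, auxiliary ensemble, in which the weights take both signs.

## IV. Optimal Error under Node Failures

Write $\operatorname{cap}_K(p)$ for the capacity of a node that fails with probability $p\in(0,1)$, and let $\bar p=1-p$.

*Corollary 1:* With $\kappa=\sqrt K$,
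$$\operatorname{cap}_K(p)=\begin{cases}\dfrac{\big(\sqrt{\bar p(K-1)}-\sqrt p\big)^2}{K},&p\le\dfrac{\kappa-1}{2\kappa},\\[3mm]\dfrac{\bar p(\kappa-1)^2}{\bar p(\kappa-1)^2+p(\kappa+1)^2},&p\ge\dfrac{\kappa-1}{2\kappa}.\end{cases}$$

As $K\to\infty$, this tends to $1-p$, the Shannon capacity of the erasure channel. As $p\to0$, it tends to $1-1/K$, whereas a node that never fails has capacity $1$.

We now turn to the worst-case design problem of [1]. For $\beta>1$ and $0<p<1-1/\beta$, define
$$\gamma^*(\beta,p)=\begin{cases}\dfrac{(1+\lambda)^2}{4\lambda},\quad\lambda=\dfrac{\big(\sqrt{\bar p(\beta-1)}-\sqrt p\big)^2}{\beta},&p\le1/\beta,\\[3mm]\Big(1+\dfrac{2p}{\beta\bar p-1}\Big)^2,&p\ge1/\beta.\end{cases}$$

*Theorem 3:* Let $n=\lfloor m\ell/\beta\rfloor$ and $e=\lfloor pm\rfloor$. For every $\epsilon>0$ there are $m_0$ and $\ell_0$ such that, for $m\ge m_0$:

(a) for all $\ell\ge1$, every $S$ has $\gamma(S,e)\ge\gamma^*(\beta,p)-\epsilon$;

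(b) for all $\ell\ge\ell_0$, some tight $S$ has $\gamma(S,e)\le\gamma^*(\beta,p)+\epsilon$.

We do not determine the worst-case optimum for a fixed small $\ell$.

One design requirement in [1] is exactness when no node fails. By Theorems 1 and 3, it costs nothing asymptotically when the nodes are identical. In a mixed cluster it can cost rate.

*Proposition 2:* Suppose half of the nodes never fail, and the others fail independently with probability $p\in(1-1/K,1)$. Then $R_K>1/2$, but every tight $S$ with $n>N/2$ has $\mathbb P(\Gamma(Q)\le\gamma_K)\le K\bar p<1$.

Finally, equiangularity does not even guarantee bounded error. For a prime $q\equiv1\pmod 4$, the Paley ETF of [1] has $q+1$ rows and satisfies $S^\top S=2I$. Its rows indexed by distinct $a,b\in\mathbb F_q$ have inner product $-\chi(a-b)/\sqrt q$, where $\chi$ is the quadratic character.

*Proposition 3:* Fix an odd $m\ge3$, and let $q$ be a sufficiently large such prime with $m\mid q+1$. If some node stores the rows indexed by $\ell=(q+1)/m$ consecutive residues, then
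$$\gamma(S,1)\ge\frac{\lfloor\frac15\log_2q\rfloor}{2m}.$$

There are infinitely many such primes, by Dirichlet's theorem. Conjecture 1 of [1] bounds $\gamma(S,1)$ independently of $q$ for each large $m$, so it is false for the natural row order. This agrees with the experimental finding of [7] that row order matters under block erasures. The randomly permuted frame of [1, Theorem 3] is not affected.

## V. Numerical Results

The table evaluates the limiting formulas at $\beta=2$, the redundancy used in the experiments of [1]. For an i.i.d. Gaussian encoder and a fixed failure pattern, Proposition 1 and the limits of the extreme Wishart eigenvalues [17] give the error $\big((\beta\bar p+1)/(\beta\bar p-1)\big)^2$.

| Failed fraction $p$ | 0.01 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|
| Optimum $\gamma^*(2,p)$ | 1.22 | 1.80 | 3.03 | 6.50 |
| Gaussian, exact limit | 9.25 | 12.25 | 18.78 | 36.00 |
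| Gaussian bound of [1, Proposition 2] | 1222 | 2207 | 5343 | 20162 |

## Appendix A: Proof of Proposition 1

Let $a\le b$ be the extreme eigenvalues of $Q$, and first suppose $a>0$. Put $u=X\theta^*-y$ and $v=X\hat\theta-y$. Optimality of $\hat\theta$ gives $\langle Qv,u-v\rangle\ge0$. Together with $(Q-aI)(bI-Q)\succeq0$, this yields
$$(a+b)\|Qv\|\|u\|\ge(a+b)\,v^\top Qv\ge\|Qv\|^2+ab\|v\|^2\ge2\sqrt{ab}\,\|Qv\|\|v\|.$$
Hence $\Gamma(Q)\le(a+b)^2/(4ab)$, which also settles the case $a=b$.

For $a<b$, take unit eigenvectors $x_a,x_b$. Let $v=\sqrt b\,x_a+\sqrt a\,x_b$, and let $u$ be the orthogonal projection of $v$ onto the span of $Qv$. Then $\|v\|^2=a+b$ and $\|u\|^2=4ab/(a+b)$.

The vector $v-u$ is orthogonal to both $u$ and $Qv$. So on the line through $u$ and $v$, the point $u$ minimizes $\|x\|^2$ and the point $v$ minimizes $x^\top Qx$. Choose the affine map $\theta\mapsto X\theta-y$ to have its range in this line and to send two points of $C$ to $u$ and $v$. This attains the bound.

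If $a=0$, the same construction with $u=0$ and $0\ne v\in\ker Q$ gives $\Gamma(Q)=\infty$. ∎

## Appendix B: Proof of Theorem 2

Call a random variable *standard* if it has mean $0$ and variance $1$. For jointly distributed $\xi$ and $\zeta$, put
$$T(\xi,\zeta)=\mathbb E\left[\xi\begin{pmatrix}1&\zeta\\ \zeta&\zeta^2\end{pmatrix}\right].$$
We first construct the auxiliary ensemble.

*Lemma 1:* Let $\operatorname{cap}_K(\mu)<r<1$. There exist

- bounded standard variables $\zeta^+,\zeta^-$, jointly distributed with $w\sim\mu$;
- a pair $(\xi,\zeta)$ on a two-point probability space, with $\zeta$ standard and $\xi$ taking one positive and one negative value;
- a number $\sigma>0$,

such that
$$KT(w,\zeta^-)-T(w,\zeta^+)\preceq T(\xi,\zeta)-2\sigma I,\tag{3}$$
and, for every $u\ge0$ for which both values of $1+u\xi$ are positive,
$$\mathbb E(1+u\xi)^{-1}\ge1-r.\tag{4}$$

*Proof:* Pick $r_1\in(\operatorname{cap}_K(\mu),r)$. By (2), there are $f_\pm\in\mathcal F_{r_1}$ with $\mathbb E[wf_+^2]>K\mathbb E[wf_-^2]$. After taking absolute values, truncating and renormalizing, we may assume that $f_\pm$ are bounded, with $\mathbb Ef_\pm^2=1$ and $\mathbb Ef_\pm\ge\sqrt{1-r}$. Multiplying by independent biased signs makes both means exactly $\sqrt{1-r}$. Define $\zeta^\pm$ by $f_\pm=\sqrt{1-r}+\sqrt r\,\zeta^\pm$.

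Let $T_0$ be the left side of (3), and let $v=(\sqrt{1-r},\sqrt r)^\top$. Then
$$v^\top T_0v<0,\qquad (T_0)_{11}=(K-1)\mathbb Ew>0.$$
Let $T=T_0+2\sigma I+\sigma J$, where $J$ is the all-ones matrix. For a suitably small $\sigma>0$, we have $v^\top Tv<0$ and $T_{12}\ne0$. So $T$ has eigenvalues $\xi_{(1)}>0>\xi_{(2)}$, and its eigenvectors have non-zero first coordinates.

Write the unit eigenvectors as $\sqrt{\pi_j}\,(1,\zeta_{(j)})^\top$, $j=1,2$. Their outer products sum to $I$. Therefore assigning probability $\pi_j$ to $(\xi_{(j)},\zeta_{(j)})$ defines a law under which $\zeta$ is standard and $T(\xi,\zeta)=T$. This proves (3).

The variable $\psi=\sqrt{1-r}+\sqrt r\,\zeta$ has $\mathbb E\psi^2=1$ and $\mathbb E[\xi\psi^2]=v^\top Tv<0$. By Cauchy–Schwarz,
$$1-r=(\mathbb E\psi)^2\le\mathbb E(1+u\xi)^{-1}\cdot\mathbb E[(1+u\xi)\psi^2]\le\mathbb E(1+u\xi)^{-1}.\qquad∎$$

Apply Lemma 1 once to each $\mu\in\mathcal M$ of capacity less than $1$, with $r\le\operatorname{cap}_K(\mu)+\epsilon/4$. Over these finitely many choices, let $\sigma$ be the least slack in (3), $\pi_0$ the least atom probability, and $\xi_0$ the largest value of $|\xi|$. Choose $0<z_0\le1\le z_1$ with $|\zeta|\ge z_0$ and $|\zeta^\pm|\le z_1$ throughout.

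In the next two lemmas, all nodes have capacity less than $1$. Node $i$ receives the parameter $r_i$ and an independent copy of the variables belonging to $\mu_i$. Write
$$M=\sum_iS_i^\top S_i,\qquad Y=\sum_i\xi_iS_i^\top S_i.$$

*Lemma 2:* Suppose $M\preceq\Lambda I$, and let $D$ be the expected number of eigenvalues of $Y$ below $\sigma$. Then
$$n-D\le\ell\sum_ir_i+\frac{2\xi_0\Lambda}{\pi_0\sigma}\sqrt{nD}.$$

*Proof:* Let $h(x)=1/x$ for $x\ge\sigma$, and $h(x)=0$ otherwise. Put $H=h(Y)\succeq0$, and let $\Pi$ be the spectral projection of $Y$ onto $(-\infty,\sigma)$. Since $YH=I-\Pi$,
$$n-D=\sum_i\mathbb E\big[\xi_i\operatorname{tr}(S_iHS_i^\top)\big].\tag{5}$$

Fix $i$ and condition on all other variables. Say $\xi_i$ equals $a>0$ with probability $\pi$, and $-b<0$ otherwise. Use subscripts $\pm$ for these two cases, and put $s=a+b$ and $G_\pm=S_iH_\pm S_i^\top\succeq0$. We have $Y_+-Y_-=sS_i^\top S_i$ and
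$$H_+(Y_+-Y_-)H_-=(I-\Pi_+)H_--H_+(I-\Pi_-).$$
Multiplying by $S_i$ on the left and $S_i^\top$ on the right gives
$$G_+(I+sG_-)=G_-+Z_i,\qquad Z_i=S_i(H_+\Pi_--\Pi_+H_-)S_i^\top .$$

Since $\|(I+sG_-)^{-1}\|\le1$, it follows that
$$\pi a\operatorname{tr}G_+-(1-\pi)b\operatorname{tr}G_-\le\sum_x\Big[\frac{\pi ax}{1+sx}-(1-\pi)bx\Big]+\xi_0\|Z_i\|_*,$$
where $x$ runs over the $\ell$ eigenvalues of $G_-$ and $\|\cdot\|_*$ is the nuclear norm. With $u=x/(1+bx)$, the bracket equals $1-\mathbb E(1+u\xi_i)^{-1}$, which is at most $r_i$ by (4). So the $i$th term of (5) is at most $\ell r_i+\xi_0\mathbb E\|Z_i\|_*$.

It remains to bound the error terms. We have
$$\|Z_i\|_*\le\|S_iH_+\|_F\|S_i\Pi_-\|_F+\|S_i\Pi_+\|_F\|S_iH_-\|_F.$$
Each value of $\xi_i$ has probability at least $\pi_0$. Hence, for either sign (with $H_\pm,\Pi_\pm$ depending on $i$),
$$\sum_i\mathbb E\|S_iH_\pm\|_F^2\le\frac{\mathbb E\operatorname{tr}(MH^2)}{\pi_0}\le\frac{\Lambda n}{\pi_0\sigma^2},\qquad\sum_i\mathbb E\|S_i\Pi_\pm\|_F^2\le\frac{\Lambda D}{\pi_0}.$$
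Cauchy–Schwarz completes the proof. ∎

The next lemma transfers a test matrix from the auxiliary ensemble to the actual weights. Bold letters denote vectors indexed by the nodes.

*Lemma 3:* Let $P$ be a multilinear polynomial of degree at most $k$ with $n\times n$ matrix coefficients. Put $F=P(\boldsymbol\zeta)$ and $F_\pm=P(\boldsymbol\zeta^\pm)$. Then $\mathbb E\|F_+\|_F^2=\mathbb E\|F_-\|_F^2$, and
$$K\,\mathbb E\operatorname{tr}(F_-^\top QF_-)-\mathbb E\operatorname{tr}(F_+^\top QF_+)\le\mathbb E\operatorname{tr}\big(F^\top(Y-2\sigma M)F\big).\tag{6}$$
If $\|F\|\le1$ always, then $\|F_\pm\|\le(2z_1/z_0)^k$ always.

*Proof:* Multilinear monomials are orthonormal in any independent standard variables. This gives the first claim.

Fix $i$ and write $P(x)=A+x_iB$, where $A$ and $B$ do not involve $x_i$. Let $G\succeq0$ be the expected $2\times2$ Gram matrix of $S_iA$ and $S_iB$ in the Frobenius inner product. By orthonormality, $G$ is the same in all three ensembles. By independence across nodes,
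$$\mathbb E\big[w_i\|S_iF_\pm\|_F^2\big]=\operatorname{tr}\big(T(w_i,\zeta_i^\pm)G\big),$$
$$\mathbb E\big[(\xi_i-2\sigma)\|S_iF\|_F^2\big]=\operatorname{tr}\big((T(\xi_i,\zeta_i)-2\sigma I)G\big).$$
Applying (3) and summing over $i$ proves (6).

The two values of each $\zeta_i$ have opposite signs. By multilinearity, $P(x)$ is therefore a convex combination of values of $F$ whenever $\|x\|_\infty\le z_0$. Now let $\|x\|_\infty\le z_1$, and let $u,v$ be unit vectors. The polynomial $t\mapsto u^\top P(tz_0x/z_1)v$ has degree at most $k$ and is bounded by $1$ on $[-1,1]$. By Chebyshev's extremal inequality, it is bounded by $(2t)^k$ for $t\ge1$. Take $t=z_1/z_0$. ∎

*Proof of Theorem 2:* Rescale $S$ so that $t=1$. Suppose that the expected number of eigenvalues of $Q$ outside $[1,K]$ is less than $\delta N$. We obtain a contradiction for small $\delta$. All other constants below depend only on $(\mathcal M,K,\epsilon)$.

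*Step 1: normalization.* Let $\tau$ be the least mean of a law in $\mathcal M$, and put $\Lambda=2K/\tau$. With $M=S^\top S$, we have $Q\preceq M$ and $\mathbb EQ\succeq\tau M$. The first relation shows that $M$ has at most $\delta N$ eigenvalues below $1$.

Let $V$ be the spectral subspace of $M$ for $(\Lambda,\infty)$, and denote compressions to $V$ by a subscript. The matrix $M_V^{-1/2}Q_VM_V^{-1/2}$ lies between $0$ and $I$, and its expected trace is at least $\tau\dim V$. So on average at least $(\tau/2)\dim V$ of its eigenvalues exceed $\tau/2$. By the min-max principle, $Q$ has at least as many eigenvalues above $\tau\Lambda/2=K$. Hence $\dim V\le2\delta N/\tau$.

Restrict all $S_i$ to the intersection of the spectral subspace of $M$ for $[1,\Lambda]$ with the kernels of the blocks whose nodes have capacity $1$. Those blocks now vanish, and we discard them. By Cauchy interlacing, the number of eigenvalues of $Q$ outside $[1,K]$ does not increase. Keep the notation $n,M,Q$ for the restricted objects, and keep $N$ unchanged. If $(1+2/\tau)\delta\le\epsilon/4$, then
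$$I\preceq M\preceq\Lambda I,\qquad\ell\sum_ir_i+\frac{\epsilon N}{2}\le n\le N.$$
Lemma 2 now gives $D\ge\delta_0N$ for a constant $\delta_0>0$.

*Step 2: a test polynomial.* Put $\rho=\xi_0\Lambda+2\sigma$, so that $\|Y\|\le\rho$, and let
$$F=\varphi(Y),\qquad\varphi(x)=\Big(\frac{\rho-x}{2\rho}\Big)^k.$$
Then $\|F\|\le1$. Every function on the $i$th two-point space is affine in $\zeta_i$, so $F$ is a multilinear polynomial of degree at most $k$ in $\boldsymbol\zeta$.

Using $M\succeq I$ and the monotonicity of $\varphi$ on $[-\rho,\rho]$,
$$\mathbb E\operatorname{tr}\big(F(Y-2\sigma M)F\big)\le\mathbb E\operatorname{tr}\big((Y-2\sigma I)\varphi(Y)^2\big)\le-\sigma\delta_0N\varphi(\sigma)^2+\rho N\varphi(2\sigma)^2 .$$
Since $\varphi(2\sigma)/\varphi(\sigma)\to0$ as $k\to\infty$, we can fix $k$ so that the right side equals $-\delta_1N$ for a constant $\delta_1>0$.

*Step 3: transfer.* Apply Lemma 3. Because $F_+$ and $F_-$ have the same expected squared norm, the left side of (6) equals
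$$K\,\mathbb E\operatorname{tr}\big(F_-^\top(Q-I)F_-\big)+\mathbb E\operatorname{tr}\big(F_+^\top(KI-Q)F_+\big).$$
Only eigenvalues of $Q$ outside $[1,K]$ contribute negative terms. Since $0\preceq Q\preceq\Lambda I$ and $K\le\Lambda$, each contributes at least $-\Lambda(2z_1/z_0)^{2k}$. Thus (6) gives
$$\delta_1\le\Lambda(2z_1/z_0)^{2k}\,\delta,$$
which is false for small $\delta$. ∎

## Appendix C: Proof of Theorem 1

*Converse.* If $n>N$, then $Q$ is singular. Otherwise take $\delta\le\epsilon$ as in Theorem 2, and let $\nu(I)$ be the expected number of eigenvalues of $Q$ in a set $I$.

Changing one weight changes $Q$ by a matrix of rank at most $\ell$, and so changes the number of eigenvalues in a half-line by at most $\ell$. By the bounded differences inequality [18], a half-line $I$ with $\nu(I)\ge\delta N/2$ contains no eigenvalue with probability at most $\exp(-\delta^2m/2)$.

Let $t\ge0$ be the least number with $\nu([0,t])\ge\delta N/2$. If $t=0$, then $Q$ is singular except with the probability just stated. If $t>0$, then $\nu([0,t))\le\delta N/2$, so Theorem 2 gives $\nu((Kt,\infty))\ge\delta N/2$. In both cases
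$$\mathbb P(\operatorname{cond}Q\le K)\le2\exp(-\delta^2m/2),$$
and (b) follows from Proposition 1.

*Achievability.* We use Gordon's theorem [13] in the following form. Let $\Omega$ be a closed subset of the unit sphere of $\mathbb R^N$, and let $\omega=\mathbb E\sup_{x\in\Omega}\langle g,x\rangle$ for a standard Gaussian vector $g$. If $\omega<\sqrt{j-1}$, then a uniformly random subspace of codimension $j$ meets $\Omega$ with probability at most $3.5\exp(-(\sqrt{j-1}-\omega)^2/18)$.

*Lemma 4:* Fix $\mu$, $0<r<r'<1$, and $\epsilon'>0$ with $(1+\epsilon')(1-r')<1-r$. Partition $[0,1]$ into finitely many intervals of length at most $\epsilon'$. Call $w\in[0,1]^m$ *typical* if each interval $I$ contains at most $(1+\epsilon')\mu(I)m$ of its entries. Let $S$ be uniformly random with $n\le rN$ orthonormal columns. There is $c'>0$ such that, for large $N$ and each typical $w$, the spectrum of $Q$ lies in
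$$[L(r')-2\epsilon',\ U(r')+2\epsilon']$$
with probability at least $1-\exp(-c'N)$.

*Proof:* Write $Q=S^\top WS$, where the diagonal matrix $W$ repeats each weight $\ell$ times. Let $\Omega$ be the set of unit vectors with $x^\top Wx\ge U(r')+2\epsilon'$, and assume it is non-empty.

The set $\Omega$ is invariant under sign changes, and the vectors $(x_j^2)_j$ with $x\in\Omega$ form a convex set. Since $\sqrt{st}$ is jointly concave, $\sup_{x\in\Omega}\langle g,x\rangle$ is a concave function of $(g_j^2)_j$. Jensen's inequality gives $\omega\le\sup_{x\in\Omega}\|x\|_1$.

For $x\in\Omega$, let $s_I$ be the sum of $x_j^2$ over the indices with $W_{jj}\in I$. By typicality, $s_I=0$ when $\mu(I)=0$. Define $f=\sqrt{s_I/\mu(I)}$ on each remaining interval. Then $\mathbb Ef^2=1$ and $\mathbb E[wf^2]\ge x^\top Wx-\epsilon'>U(r')$, so $(\mathbb Ef)^2<1-r'$. By Cauchy–Schwarz,
$$\|x\|_1\le\sum_I\sqrt{(1+\epsilon')\mu(I)Ns_I}=\sqrt{(1+\epsilon')N}\;\mathbb Ef\le\sqrt{(1+\epsilon')(1-r')N}.$$

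The range of $S$ has codimension at least $(1-r)N$. By Gordon's theorem, it meets $\Omega$ with probability exponentially small in $N$. The same argument applies to the set where $x^\top Wx\le L(r')-2\epsilon'$. ∎

The function $\Delta=U-KL$ is non-decreasing. It is also concave. Indeed, if $f_j\in\mathcal F_{r_j}$ for $j=0,1$, put $f=\sqrt{(1-s)f_0^2+sf_1^2}$. Convexity of the Euclidean norm gives $(\mathbb Ef)^2\ge(1-s)(\mathbb Ef_0)^2+s(\mathbb Ef_1)^2$, so $f\in\mathcal F_{(1-s)r_0+sr_1}$.

Consider first identical nodes with $\operatorname{cap}_K(\mu)>\epsilon/2$. If $\Delta(1)\le0$, the endpoints of the support of $\mu$ have ratio at most $K$, and $S=I$ succeeds almost surely. If $\Delta(1)>0$, concavity forces $\Delta(r')<0$ for every $r'<\operatorname{cap}_K(\mu)$. Apply Lemma 4 with
$$r=\operatorname{cap}_K(\mu)-\epsilon/2,\qquad r'=\operatorname{cap}_K(\mu)-\epsilon/4,$$
and with $\epsilon'$ so small that also $U(r')+2\epsilon'\le K(L(r')-2\epsilon')$. By Hoeffding's inequality, the weights are typical except with probability exponentially small in $m$. Averaging over $S$ and rescaling, we obtain a fixed tight encoder with $\lfloor rN\rfloor$ columns for which $I\preceq Q\preceq KI$, except with exponentially small probability.

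In general, group the nodes by their law. Assign zero blocks to groups with fewer than $\epsilon m/(4|\mathcal M|)$ nodes or with capacity at most $\epsilon/2$. Take the direct sum of the encoders just constructed for the other groups. It has at least $(R_K-3\epsilon/4)N-|\mathcal M|\ge n$ columns for large $m$. Deleting surplus columns preserves both tightness and the bounds $I\preceq Q\preceq KI$. This proves (a). ∎

## Appendix D: Proofs of Corollary 1 and Theorem 3

Write $p=\sin^2\phi$ and $r=\sin^2\alpha$, with $\phi,\alpha\in[0,\pi/2]$. Parametrize the unit vectors of $L^2(\mu)$ by $(\sqrt{\bar p}\,f(1),\sqrt p\,f(0))=(\cos\psi,\sin\psi)$. Then $\mathbb E[wf^2]=\cos^2\psi$ and $\operatorname{Var}f=\sin^2(\psi-\phi)$. Hence $L(r)=0$ for $r\ge\bar p$, and for $r<\bar p$,
$$U(r)=\cos^2\big(\max(\phi-\alpha,0)\big),\qquad L(r)=\cos^2(\phi+\alpha).$$

The ratio $U/L$ increases continuously and strictly from $1$ to $\infty$ on $[0,\bar p)$. The equation $U=\kappa^2L$ reads
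$$\cos(\phi+\alpha)=\frac1\kappa\quad(\alpha\ge\phi),\qquad\tan\alpha\tan\phi=\frac{\kappa-1}{\kappa+1}\quad(\alpha\le\phi).$$
The first case occurs exactly when $\cos2\phi\ge1/\kappa$. Solving for $r$ proves Corollary 1. Solving for $\kappa$ at $r=1/\beta$ shows that $\gamma^*(\beta,p)=\gamma_{K^*}$, where $K^*=U(1/\beta)/L(1/\beta)$.

For Theorem 3(a), fix $1<K<K^*$. Then $\operatorname{cap}_K(p)<1/\beta$, and by continuity $\operatorname{cap}_K(p')<1/\beta$ for some $p'<p$. Suppose $\gamma(S,e)\le\gamma_K$.

If at most $e$ nodes fail, then $Q$ is a positive multiple of the sum of the matrices belonging to the $(m-e)$-subsets of the survivors. Each of these has condition number at most $K$, and hence so does $Q$. Under independent failures with probability $p'$, we would therefore have $\mathbb P(\Gamma(Q)\le\gamma_K)\ge1/2$ for large $m$. This contradicts Theorem 1(b).

For Theorem 3(b), apply Lemma 4 with $r=1/\beta$, and with $r'-r$ and $\epsilon'$ small. For large $m$, every pattern of $e$ failures is typical. There are at most $2^m$ patterns, and $2^m\exp(-c'm\ell)<1$ once $\ell\ge1/c'$. So a single tight $S$ satisfies the spectral bounds for all of them. Continuity of $U$ and $L$, together with Proposition 1, completes the proof. ∎

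## Appendix E: Proofs of Propositions 2 and 3

*Proposition 2.* We have $R_K=(1+\operatorname{cap}_K(p))/2>1/2$. Scale so that $S^\top S=I$. Each half of the cluster holds $N/2<n$ rows. So some unit vector is annihilated by all unreliable blocks, and $\lambda_{\max}(Q)=1$ always. Another unit vector $v$ is annihilated by all reliable blocks, and $\mathbb E[v^\top Qv]=\bar p$. The event $\operatorname{cond}Q\le K$ requires $v^\top Qv\ge1/K$, which by Markov's inequality has probability at most $K\bar p$. ∎

*Proposition 3.* Let the node in question, say node 1, fail. Then $Q=2I-S_1^\top S_1$. Since $\ell<n$, we have $\lambda_{\max}(Q)=2$. Also $\lambda_{\min}(Q)=\lambda_{\min}(2I-S_1S_1^\top)$.

The matrix $2I-S_1S_1^\top$ is the compression, to $\ell$ consecutive residues, of the circulant $I+q^{-1/2}[\chi(a-b)]_{a,b\in\mathbb F_q}$. By the evaluation of the quadratic Gauss sum, this circulant has eigenvalue $1+\chi(k)$ at frequency $k$.

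By Weil's bound, any prescribed pattern of $t$ signs occurs as consecutive values of $\chi$ at $q2^{-t}+O(t\sqrt q)$ positions, with an absolute implied constant [19]. Put $h=\lfloor\frac15\log_2q\rfloor$. For large $q$, there is therefore a $k_0$ with $\chi(k_0+j)=-1$ for all $|j|\le h$.

Let $x_a=\ell^{-1/2}\exp(2\pi\mathrm i\,k_0a/q)$ on the residues of node 1, and $x_a=0$ elsewhere. Summing a geometric series shows that the unitary Fourier transform of $x$ satisfies
$$|\hat x(k_0+j)|^2\le\frac{1}{q\ell\sin^2(\pi j/q)}\le\frac{m}{4j^2},\qquad0<|j|<q/2.$$
Consequently,
$$\lambda_{\min}(Q)\le\sum_k(1+\chi(k))|\hat x(k)|^2\le2\sum_{|j|>h}\frac m{4j^2}\le\frac mh.$$
By Proposition 1, $\gamma(S,1)\ge\frac14\operatorname{cond}Q\ge h/(2m)$. ∎
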